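\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\cS{\mathcal S}
\newcommand\eps{\varepsilon}
\newcommand\phragmen{Phragm{\'e}n}

\title[House monotonicity, extra votes and minorities]
{House monotonicity, extra votes and the representation of minorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With unordered (approval) ballots, \phragmen's method is house monotone and
represents minorities, but extra votes for a set of candidates may cost that
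set a seat. Thiele's optimization method is free from this defect, but is not
house monotone. We prove two theorems showing that the conflict is not special
to these methods.

First, consider a neutral, homogeneous, continuous and house monotone method
for which an extra vote never costs the set voted for a seat, however ties are
resolved. Then, for every number of seats, almost half of the voters may have
candidates in common and still get no representative. The constant $1/2$ is
best possible.

The second theorem assumes nothing about symmetry, continuity or ties. Suppose
that a method for $s\ge3$ seats always elects a candidate who has more votes
than every other, and represents every group of more than a Droop quota of
voters with a common candidate. Then two extra votes for a set can reduce it
from $s-1$ seats to one. If the method draws lots, this can happen with
probability arbitrarily close to~1.
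\end{abstract}

\maketitle

\section{Introduction}\label{Sintro}

We consider elections of $s$ persons where each voter votes for an arbitrary
set of candidates. Three things may be asked of an election method:
\begin{itemize}
\item nobody loses a seat because the number of seats is increased
  (\emph{house monotonicity});
\item no set of candidates loses a seat because one more voter votes for it
  (\emph{set monotonicity});
\item a large minority that agrees on some candidate is not left without
  representation.
\end{itemize}
When every voter votes for one of several disjoint party lists, D'Hondt's
method has all three properties, see \cite{BY}. This paper is about what
happens when the ballots overlap.

Our main result, Theorem~\ref{Tmain}, says that the first two properties then
exclude even the weakest form of the third. Whatever the number of seats, no
fixed proportion of the voters below $1/2$ is sure of a single representative.
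The theorem concerns neutral, homogeneous and continuous methods, and set
monotonicity is required however ties are resolved.

Theorem~\ref{Tlot} complements this. It holds for every deterministic or
random way of resolving ties, and needs no regularity. It assumes instead that
the candidate with most votes is elected, and that minorities are protected as
soon as they exceed the Droop quota.

\subsection{Background}

Janson \cite{Janson} compares the methods by which \phragmen{} and Thiele
extended D'Hondt's method to overlapping ballots. Each has a defect. Thiele's
optimization method is house monotone only for the linear satisfaction
function, which gives Approval Voting \cite[Theorem~5.1]{Janson}. \phragmen's
method is house monotone, and an extra vote for a single candidate never hurts
that candidate, not even in a tie \cite[Theorem~14.2]{Janson}. But examples by
Mora and Oliver \cite{MoraO}, reproduced in
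\cite[Examples 14.4 and 14.5]{Janson}, show that extra votes for two
candidates may unseat one of them. This raises the question whether some third
method avoids both defects.

Monotonicity for sets of candidates was studied by S\'anchez-Fern\'andez and
Fisteus \cite{SF}. A failure of set monotonicity is a \emph{no-show paradox}
\cite{FB}, since the new voter would have done better by staying at home.

The closest earlier work is by Bullinger, Dong, Lederer and Mehler
\cite{BDLM}, who call the property \emph{participation} and use a weaker
convention for ties. They prove that Thiele's optimization methods have the
property. They also prove that it fails, with losses as large as in our
Theorem~\ref{Tlot}, for a class of sequential methods that includes
\phragmen's method and Thiele's addition method. Their class is defined by
conditions on how the next candidate is chosen. We assume instead that
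minorities are represented, and allow the outcome to be computed in any way.
Neither their theorem nor ours contains the other.

Two recent results are also related. By \cite{EPAR}, house monotonicity,
justified representation and Pareto optimality are incompatible; we do not
assume Pareto optimality. Papasotiropoulos and Schierreich \cite{PS} extend
D'Hondt's method by fixing an order of the candidates, letting each ballot
give $1/j$ points to its $j$-th name, and electing those with most points.
Their method is house monotone and set monotone, but it is not neutral and it
does not satisfy justified representation. Thus agreement with D'Hondt's
method on party lists does not by itself lead to a conflict.

\subsection{Contents of the paper}

Section~\ref{Snot} gives the definitions. Section~\ref{Sthree} recalls that
any two of the three properties are combined by a classical method.
Section~\ref{Scast} shows that the two kinds of monotonicity force many ties
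in an election with symmetries. In Section~\ref{Ssym} this is applied
repeatedly to one election, which proves the main theorem.
Section~\ref{Slot} treats arbitrary tie-breaking, and Section~\ref{Sconc}
discusses what remains open.

\section{Assumptions and notation}\label{Snot}

An \emph{election} $P$ consists of a finite set $\cC$ of candidates and a
finite multiset of \emph{ballots}, which are non-empty subsets of $\cC$. Every
candidate is assumed to appear on some ballot. The number of ballots is
denoted by $V$. We write $NP$ for the election where each ballot is repeated
$N$ times, and $P+G$ for the election with one further ballot
$G\subseteq\cC$.

An \emph{election method} gives, for each $P$ and each $s$ with
$1\le s\le|\cC|$, a non-empty family $\cE_s(P)$ of sets of $s$ candidates.
These sets are the \emph{outcomes} for $s$ seats. If there are several, we
have a tie. Since $P$ is a multiset, all voters are treated alike.

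\subsection{Regular methods}

A \emph{symmetry} of $P$ is a permutation of $\cC$ that maps the multiset of
ballots to itself. We call a method \emph{regular} if it has the following
standard properties, cf.\ \cite{Young,LS}.
\begin{enumerate}
\item[(R1)] \emph{Neutrality.} A symmetry of $P$ maps outcomes to outcomes.
\item[(R2)] \emph{Homogeneity.} $\cE_s(NP)=\cE_s(P)$ for every $N\ge1$.
\item[(R3)] \emph{Continuity.} For every $P$, $G$ and $s$, we have
  $\cE_s(NP+G)\subseteq\cE_s(P)$ for all sufficiently large $N$.
\end{enumerate}

\subsection{Monotonicity}

As in \cite[Section~5]{Janson}, a method is \emph{house monotone} if every
outcome for $s<|\cC|$ seats is contained in some outcome for $s+1$ seats. A
\emph{chain} of $P$ is an ordering of all the candidates such that, for every
$s$, the first $s$ of them form an outcome. With a house monotone method,
every election has a chain.

A method is \emph{set monotone} if, for all $P$, $G$ and $s$,
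\begin{equation}\label{setmono}
|W'\cap G|\ge|W\cap G|
\qquad\text{whenever } W\in\cE_s(P) \text{ and } W'\in\cE_s(P+G).
\end{equation}
Note that \eqref{setmono} is required for all choices of $W$ and $W'$, so the
new voter runs no risk, however the lots fall. When $G$ is a single candidate,
\eqref{setmono} is contained in \cite[Theorem~14.2]{Janson} and its footnote
on ties.

\subsection{Representation}

A voter is \emph{unrepresented} if nobody on the voter's ballot is elected.
Consider a group of voters who are all unrepresented, although some candidate
appears on all their ballots. The \emph{threshold} $\theta_s$ of a method is
the supremum of the proportion of the voters that such a group can form, taken
over all elections and all outcomes for $s$ seats. Thresholds of this kind are
studied in \cite{JansonT}. \emph{Justified representation} \cite{JR} says that
such a group always has fewer than $V/s$ members, and thus implies
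$\theta_s\le1/s$.

\section{Three classical methods}\label{Sthree}

We recall the definitions; see \cite[Sections 3 and 4]{Janson} for details.
Given a function $f$, one may elect a set $W$ of size $s$ that maximizes
\[
F(W):=\sum_\sigma f(|W\cap\sigma|),
\]
summing over all ballots $\sigma$. The choice $f(j)=j$ gives \emph{Approval
Voting}, and $f(j)=1+\frac12+\dots+\frac1j$ gives \emph{Thiele's optimization
method}.

In \emph{\phragmen's method}, every ballot gains voting power at rate 1. When
the ballots containing an unelected candidate together have unused power 1,
that candidate is elected and this power is used up. This goes on until $s$
candidates are elected. If several candidates qualify at the same time, any
one of them may be taken first.

The following facts are known \cite{Janson,JansonT,BDLM}. We include the
arguments because of our convention for ties.

\begin{theorem}\label{Tthree}
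The three methods are regular. Moreover:
\begin{enumerate}
\item[(i)] Approval Voting is house monotone and set monotone, and
  $\theta_s\le1/2$.
\item[(ii)] Thiele's optimization method is set monotone, and
  $\theta_s\le1/(s+1)$.
\item[(iii)] \phragmen's method is house monotone, and $\theta_s\le1/(s+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Properties (R1), (R2) and the claims of house monotonicity are clear. For each
method, a given set is an outcome if and only if one of finitely many finite
systems of non-strict inequalities holds. Both sides of these inequalities are
continuous functions of the vote proportions. This gives (R3).

For set monotonicity in (i) and (ii), let $W$ and $W'$ be as in
\eqref{setmono}, and compute $F$ for $P$. Then $F(W)\ge F(W')$ and
\[
F(W')+f(|W'\cap G|)\ge F(W)+f(|W\cap G|).
\]
Since $f$ is strictly increasing, \eqref{setmono} follows.

Finally, suppose that $g\ge1$ unrepresented voters all vote for a candidate
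$d$. In (i), an elected candidate has at least $g$ votes, all from the other
voters, so $g\le V-g$.

In (ii), add $d$ to the outcome. For each of the $s+1$ members of the new set,
consider the decrease of $F$ when that member is removed. These decreases sum
to at most $V$. The decrease for $d$ is at least $g$, and by optimality it is
the smallest one. Hence $(s+1)g\le V$.

In (iii), let $t$ be the time when the last seat is filled. The $g$ voters
have used nothing, so $gt\le1$, while $(V-g)t\ge s$. Hence $sg\le V-g$.
\end{proof}

The next example shows in miniature the mechanism behind our proofs.

\begin{example}[\phragmen's method is not set monotone]\label{Esquare}
\quad

Unordered ballots. 3 seats. \phragmen's method.
\begin{itemize}
\item[110] AC
\item[100] AD
\item[100] BC
\item[100] BD
\item[1] C
\end{itemize}
The first seat goes to C, with 211 votes against 210 for A. The second goes to
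D, who shares no voter with C. For the third seat, the reduced votes (the
reciprocals of the times at which the candidates would qualify) are
\[
\frac{210}{1+\frac{110}{211}+\frac12}\doteq103.89 \ \text{ for A},
\qquad
\frac{200}{1+\frac{100}{211}+\frac12}\doteq101.32 \ \text{ for B}.
\]
Elected: ACD.

Now add two votes AD. Then A comes first, followed by B, and C takes the third
seat with $104.51$ against $101.96$ for D. Elected: ABC.

The new voters thus decided the first seat in their favour, and thereby lost a
seat further down.
\end{example}

\section{Casting votes}\label{Scast}

Throughout this section and the next, we fix a method that is regular, house
monotone and set monotone.

\begin{lemma}\label{Lcast}
For every election $P$ and ballot $G$ there is an election $P*G$, of the form
$NP+G$, with the following properties.
\begin{enumerate}
\item[(i)] For every $\ell$, each outcome of $P*G$ for $\ell$ seats belongs to
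  $\cE_\ell(P)$ and maximizes $|W\cap G|$ over $W\in\cE_\ell(P)$.
\item[(ii)] A symmetry of $P$ that maps $G$ onto itself is a symmetry of
  $P*G$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (R3), we may choose $N$ such that $\cE_\ell(NP+G)\subseteq\cE_\ell(P)$ for
all $\ell\le|\cC|$. By (R2), $\cE_\ell(P)=\cE_\ell(NP)$. Hence (i) follows
from \eqref{setmono} applied to $NP$. Part (ii) is clear.
\end{proof}

We may think of $G$ as a casting vote. Every chain of $P*G$ is a chain of $P$,
and it is best possible for $G$ for all numbers of seats simultaneously. This
resembles the characterization of matroids by the greedy algorithm
\cite{Gale}. That analogy suggested the following exchange lemma, although no
matroid theory is used.

Let $\cS$ be a finite set with a distinguished element $S_0$. Suppose that
\[
x(i,S),\qquad 1\le i\le k,\quad S\in\cS,
\]
are distinct candidates in an election $P$, which may have other candidates
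too. The candidates $x(i,S)$ with a given $i$ form \emph{row $i$}, and
$x(i,S_0)$ is the \emph{leader} of that row. We say that the $x(i,S)$ form a
\emph{symmetric array} if the following hold.
\begin{enumerate}
\item[(A1)] For every permutation $\pi$ of $\{1,\dots,k\}$, some symmetry of
  $P$ maps $x(i,S)$ to $x(\pi(i),S)$ for all $i$ and $S$.
\item[(A2)] For every $i$ and $S$, some symmetry of $P$ maps row $i$ onto
  itself, maps $x(i,S)$ to $x(i,S_0)$, and fixes every candidate in the other
  rows.
\end{enumerate}

\begin{lemma}\label{Larray}
Suppose that a symmetric array with $k$ rows contains an outcome of $P$ for
$k$ seats. Then the set of the $k$ leaders is also an outcome of $P$.
\end{lemma}

\begin{proof}
Let $\cA$ be the set of all candidates in the array, and let $Z$ be the set of
leaders. Define
\[
P_1:=P*\cA,\qquad Q_0:=P_1*Z.
\]
The symmetries in (A1) and (A2) are symmetries of $P_1$, and those in (A1) are
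also symmetries of $Q_0$. By Lemma~\ref{Lcast}, all outcomes of $Q_0$ for
$\ell$ seats contain the same number $a_\ell$ of members of $\cA$, and the
same number $z_\ell$ of leaders. The assumption gives $a_k=k$. We have also
\begin{equation}\label{leader}
\text{an outcome of $Q_0$ that meets a row contains the leader of that row.}
\end{equation}
Otherwise a symmetry from (A2) would map it to an outcome of $P_1$ with one
more leader, contrary to Lemma~\ref{Lcast}(i).

Say that a row is \emph{single} in a set $W$ if $W$ contains its leader and no
other member of the row. Let $H_i$ be the ballot consisting of the leader of
row $i$ and all non-leaders in the other rows. An outcome $W$ of $Q_0$ for
$\ell$ seats contains $a_\ell-z_\ell$ non-leaders from the array. Hence
\begin{equation}\label{single}
|W\cap H_i|\le a_\ell-z_\ell+1,
\end{equation}
with equality if and only if row $i$ is single in $W$.

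Let $\lambda$ be the smallest $\ell$ such that $z_\ell=k$; thus
$k\le\lambda\le|\cC|$. In any chain of $Q_0$, candidate number $\lambda$ is a
leader. By \eqref{leader}, the row of this leader contains none of the earlier
candidates, so it is single among the first $\lambda$.

Define $Q_i:=Q_{i-1}*H_i$ for $i=1,\dots,k$. We prove the following by
induction on $i$, the case $i=0$ being void.
\begin{quote}
\emph{Every chain of $Q_i$ begins with the leaders of rows $1,\dots,i$, and
these rows are single among its first $\lambda$ candidates.}
\end{quote}

Let $1\le i\le k$, and take a chain of $Q_{i-1}$. It is also a chain of $Q_0$.
Its $i$-th candidate belongs to $\cA$, because $a_k=k$. This candidate is not
in any of the rows $1,\dots,i-1$, by the induction hypothesis and
$i\le\lambda$. Hence it is the only member of its row among the first $i$
candidates, and by \eqref{leader} it is a leader. Thus some row with number at
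least $i$ is single among the first $i$ candidates.

Similarly, candidate number $\lambda$ in the chain is the leader of a row with
number at least $i$, since the leaders of the other rows occupy the first
$i-1$ places. As we saw above, that row is single among the first $\lambda$
candidates.

The symmetries in (A1) that permute only the rows $i,\dots,k$ preserve
$H_1,\dots,H_{i-1}$, so they are symmetries of $Q_{i-1}$. By (R1), $Q_{i-1}$
therefore has an outcome for $i$ seats in which row $i$ is single, and also an
outcome for $\lambda$ seats in which row $i$ is single. By \eqref{single} and
Lemma~\ref{Lcast}(i), row $i$ is then single in \emph{every} outcome of $Q_i$
for $i$ seats or $\lambda$ seats. Since each chain of $Q_i$ is a chain of
$Q_{i-1}$, this completes the induction.

Finally, $Q_k$ has a chain, and its first $k$ candidates form $Z$. Thus $Z$ is
an outcome of $Q_k$, and hence of $P$.
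\end{proof}

\section{A symmetric election}\label{Ssym}

For $1\le q<n$, let $K_{n,q}$ be the following election. There are $n$ voters,
and for each set of $q$ voters there is one candidate, who appears on the
ballots of exactly these voters. We identify each candidate with this set of
voters. Every permutation of the voters induces a symmetry of $K_{n,q}$.

For a family $\cS$ of candidates, let $u(\cS)$ be the size of their union. If
$W$ is an outcome, then $u(W)$ is the number of represented voters. We call
$\cS$ \emph{transitive} if the permutations of the voters that map $\cS$ onto
itself act transitively on $\cS$.

The plan is to make $k$ almost independent copies of a transitive family,
using almost only the voters that it already covers. Lemma~\ref{Larray} then
yields an outcome with one candidate from each copy, and such an outcome
misses some of these voters.

\begin{lemma}\label{Lcopy}
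Let $k\ge2$, and let $\cS$ be a transitive family of at most $m$ candidates in
$K_{n,q}$ that contains an outcome for $k$ seats. Put $D:=2^{mk}$, and suppose
that $u(\cS)\le n-kD$. Then there is a transitive outcome $Z$ for $k$ seats
with
\begin{equation}\label{shrink}
u(Z)\le u(\cS)-\frac{u(\cS)-q}{D}+kD.
\end{equation}
\end{lemma}

\begin{proof}
The \emph{type} of a voter $v$ is the set $\{S\in\cS: v\in S\}$. Let $L$ be
the group of permutations of $\cS$ induced by permutations of the voters. It
is transitive on $\cS$. It also acts on the subsets of $\cS$, and it preserves
the number of voters of each type.

Let $O$ run through the orbits of $L$ on the subsets of $\cS$ other than
$\emptyset$ and $\cS$. All types in $O$ have the same number $n_O$ of voters.
Write
\begin{equation}\label{divide}
n_O=\alpha_O|O|^{k-1}+\beta_O,
\end{equation}
with integers $\alpha_O\ge0$ and $0\le\beta_O<|O|^{k-1}$. Since
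$\sum_O|O|\le2^m$, we have
\begin{equation}\label{B}
B:=\sum_O|O|\beta_O\le\sum_O|O|^k\le D.
\end{equation}

We give each voter $v$ a \emph{label} $(t_1(v),\dots,t_k(v))$, consisting of
$k$ subsets of $\cS$, such that $t_1(v)$ is the type of $v$. The labels are
used as follows.
\begin{enumerate}
\item[(a)] The voters of type $\cS$ get the label $(\cS,\dots,\cS)$.
\item[(b)] For each $O$, every label in $O^k$ is given to $\alpha_O$ voters.
\item[(c)] For each $O$, every label with one coordinate in $O$ and all other
  coordinates $\emptyset$ is given to $\beta_O$ voters.
\item[(d)] The remaining voters get the label $(\emptyset,\dots,\emptyset)$.
\end{enumerate}
This can be done. By \eqref{divide}, exactly $n_O$ of the labels handed out
begin with a given type in $O$. The labels in (c) that begin with $\emptyset$
require $(k-1)B$ voters of type $\emptyset$, and there are $n-u(\cS)\ge kD$
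such voters.

Define
\[
x(i,S):=\{v: S\in t_i(v)\},\qquad 1\le i\le k,\quad S\in\cS,
\]
so that $x(1,S)=S$, and fix any $S_0\in\cS$. We claim that this is a symmetric
array.

The number of voters with a given label does not change if the coordinates of
the label are permuted, or if an element $g\in L$ is applied to coordinate
$i$. Each of these operations is therefore realized by a permutation of the
voters. The first kind permutes the rows; this shows that every $x(i,S)$ has
$q$ elements, and that (A1) holds. The second kind maps $x(i,S)$ to $x(i,gS)$
and fixes all candidates in the other rows; since $L$ is transitive, this
gives (A2).

It remains to see that the $x(i,S)$ are distinct. This holds within row~1, and
hence within each row. Let $i\ne j$ and $S,S'\in\cS$. Since $|\cS|\ge2$, some
orbit $O$ has $n_O>0$. By transitivity, $O$ contains a type $t$ with $S\in t$
and a type $t'$ with $S'\notin t'$. If $\alpha_O>0$, some voter has $t_i(v)=t$
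and $t_j(v)=t'$. Otherwise $\beta_O>0$, and some voter has $t_i(v)=t$ and
$t_j(v)=\emptyset$. In both cases $v\in x(i,S)\setminus x(j,S')$. The claim is
proved.

Row 1 contains an outcome for $k$ seats. By Lemma~\ref{Larray}, the set $Z$ of
leaders is an outcome, and by the permutations used for (A1) it is transitive.

We estimate $u(Z)$. Exactly $u(\cS)+(k-1)B$ voters have a label other than
$(\emptyset,\dots,\emptyset)$. Each orbit $O$ contains a type $t$ with
$S_0\notin t$, and the $\alpha_O$ voters with label $(t,\dots,t)$ belong to no
leader. Hence
\begin{equation}\label{uZ}
u(Z)\le u(\cS)+(k-1)D-\sum_O\alpha_O.
\end{equation}
At most $q$ voters have type $\cS$, so by \eqref{divide} and \eqref{B},
\begin{equation}\label{uS}
u(\cS)-q\le\sum_O|O|n_O=\sum_O\alpha_O|O|^k+B\le D\sum_O\alpha_O+D.
\end{equation}
Together, \eqref{uZ} and \eqref{uS} give \eqref{shrink}.
\end{proof}

We can now show that all seats may go to candidates with almost the same
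voters.

\begin{theorem}\label{Tsame}
For every $k\ge1$ there is a constant $C_k$ such that the following holds for
every regular, house monotone and set monotone method. If $n\ge2q+C_k$, then
$K_{n,q}$ has an outcome $W$ for $k$ seats with
\[
u(W)\le q+c_k,\qquad\text{where } c_k:=k\,4^{k^2}.
\]
\end{theorem}

\begin{proof}
We use induction on $k$. For $k=1$ every outcome has $u(W)=q$, and we take
$C_1:=0$. For $k\ge2$, put
\[
c:=c_{k-1},\qquad m:=2^{2kc+1},\qquad D_1:=2^{mk},\qquad D_2:=2^{k^2},
\]
and $C_k:=C_{k-1}+c+kD_1+kD_2$. Let $n\ge2q+C_k$; in particular there are at
least $k$ candidates.

By induction, there is an outcome $W$ for $k-1$ seats with $u(W)\le q+c$. By
house monotonicity, $W\cup\{d\}$ is an outcome for $k$ seats, for some
candidate $d$. We first embed this outcome in a small transitive family.

Let $U$ be the union and $J$ the intersection of the members of $W$, and let
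$e:=|U\setminus J|$. Each member of $W$ omits at most $c$ voters of $U$, so
$e\le kc$. Moreover, $q-e\le|J|\le q$. Let $I:=J\cap d$. The disjoint sets
$J\setminus d$ and $d\setminus U$ both have sizes between $q-|I|-e$ and
$q-|I|$. Choose $X\subseteq J\setminus d$ and $Y\subseteq d\setminus U$ of
equal size, as large as possible, and let
\[
R:=(U\cup d)\setminus(I\cup X\cup Y).
\]
The set $R$ consists of $U\setminus J$ and at most $e$ further voters, so
$|R|\le2kc$. Let $\cS$ be the family of all sets
\[
I\cup X\cup T \quad\text{and}\quad I\cup Y\cup T,
\qquad T\subseteq R,\quad |T|=q-|I|-|X|.
\]
The members of $W$ are of the first form, and $d$ is of the second. The family
is transitive, since we may permute $R$ arbitrarily and may interchange $X$
and $Y$. Furthermore, $|\cS|\le m$ and
\[
u(\cS)\le|U\cup d|\le2q+c\le n-kD_1.
\]
Lemma~\ref{Lcopy} thus gives a transitive outcome for $k$ seats whose union
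has at most $2q+c+kD_1$ elements.

Among all transitive outcomes for $k$ seats, let $Z$ be one with $u(Z)$
minimal. Then $u(Z)\le2q+c+kD_1\le n-kD_2$. Hence Lemma~\ref{Lcopy} applies
also to the family $Z$, with $k$ in place of $m$. By \eqref{shrink} and the
minimality of $u(Z)$, we get $(u(Z)-q)/D_2\le kD_2$. In other words,
$u(Z)\le q+c_k$.
\end{proof}

\begin{theorem}\label{Tmain}
Consider a regular election method that is house monotone and set monotone.
Let $s\ge1$, $0<\delta<1/2$ and $\eps>0$. Then there is an election with a
unique outcome for $s$ seats, in which
\begin{enumerate}
\item[(i)] at least $(1-\delta-\eps)V$ voters are unrepresented, and
\item[(ii)] a group of at least $\delta V$ unrepresented voters has $s$
  candidates in common.
\end{enumerate}
In particular, $\theta_s\ge1/2$ for every $s$.
\end{theorem}

\begin{proof}
Let $n$ be large and let $q:=\lceil\delta n\rceil+2$. Then $n\ge2q+C_s$, so
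Theorem~\ref{Tsame} gives an outcome $W$ of $K_{n,q}$ for $s$ seats with
$u(W)\le q+c_s$. By Lemma~\ref{Lcast}, $W$ is the only outcome for $s$ seats
of the election $K_{n,q}*W=NK_{n,q}+W$.

This election has $V=Nn+1$ voters, of whom at least $N(n-q-c_s)$ are
unrepresented. This gives (i) for large $n$.

For large $n$ we also have $n-q-c_s\ge q-1$. Choose $q-1$ voters of $K_{n,q}$
who are unrepresented by $W$. They have $n-q+1\ge s$ candidates in common, and
their copies number $N(q-1)\ge N(\delta n+1)\ge\delta V$. This gives (ii).
\end{proof}

By Theorem~\ref{Tthree}(i), the constant $1/2$ cannot be increased. Thus, as
measured by the threshold, no regular method with both monotonicity properties
protects minorities better than Approval Voting. Such a method violates
justified representation for every $s\ge3$. For $s>2\gamma$ it violates also
the weaker condition where the quota $V/s$ is multiplied by a constant
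$\gamma\ge1$.

\begin{remark}\label{Rcast}
Set monotonicity, (R2) and (R3) were used only to prove Lemma~\ref{Lcast}.
Theorem~\ref{Tmain} therefore holds for every neutral and house monotone
method that satisfies that lemma.
\end{remark}

\section{Arbitrary tie-breaking}\label{Slot}

The proof above makes essential use of ties. It does not apply to a method
that resolves ties by a fixed rule, or to a comparison of expected numbers of
seats when lots are drawn. We now treat these cases, under different
assumptions.

In this section $s$ is fixed, and a method is any rule that assigns to each
election with at least $s$ candidates a probability distribution on the sets
of $s$ candidates. Deterministic methods are included. We assume that the
following hold with probability~1.
\begin{enumerate}
\item[(D1)] A candidate with strictly more votes than every other candidate is
  elected.
\item[(D2)] If more than $V/(s+1)$ voters have a candidate in common, then at
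  least one of them is represented.
\end{enumerate}
Property (D1) holds whenever the seats are filled one at a time and the first
is filled by Approval Voting. \phragmen's method has both properties, for
every way of resolving ties.

\begin{theorem}\label{Tlot}
Let $s\ge3$ and $\eps>0$, and consider a method satisfying {\rm(D1)} and
{\rm(D2)}. Then there are an election $P$ and a ballot $G$ such that
\begin{enumerate}
\item[(i)] in $P$, the set $G$ gets $s-1$ seats with probability at least
  $1-\eps$;
\item[(ii)] if two ballots $G$ are added to $P$, then $G$ gets exactly one
  seat with probability $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q$ be large and $n:=(s+1)q-1$. Fix a candidate $a$ of $K_{n,q}$, and let
$\cB$ be the family of all other candidates that intersect $a$. Let $P$ be
$5K_{n,q}$ together with the two ballots $\{a\}$ and $\{a\}\cup\cB$. For
$b\in\cB$, define
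\[
G_b:=\{b\}\cup\{d: d\cap a=\emptyset,\ d\cap b\ne\emptyset\},
\]
where $d$ runs through the candidates. Let $P_b$ be $P$ with two further
ballots $G_b$.

In each of the elections $P$ and $P_b$ we have $V\le5n+4<5q(s+1)$. We claim
that the elected candidates are pairwise disjoint. Otherwise their union has
at most $sq-1$ elements, and misses at least $q$ of the $n$ voters of
$K_{n,q}$. Any $q$ of these have a candidate in common. Their $5q$ copies are
all unrepresented, which contradicts (D2).

In $P_b$, the candidate $b$ has $5q+3$ votes and every other candidate has at
most $5q+2$. Thus $b$ is elected by (D1). The other elected candidates are
disjoint from $b$, and hence not in $G_b$. So (ii) holds for $G=G_b$, for
every $b\in\cB$.

In $P$, the candidate $a$ has $5q+2$ votes and every other candidate has at
most $5q+1$. Thus the outcome consists of $a$ and $s-1$ candidates disjoint
from $a$. If all of these $s-1$ intersect $b$, then $G_b$ gets $s-1$ seats.

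The proportion of all candidates that are disjoint from a given one is
\[
\rho:=\binom{n-q}{q}\Big/\binom nq
\le\Bigl(1-\frac qn\Bigr)^q\le\Bigl(\frac{s}{s+1}\Bigr)^q.
\]
For large $q$ we thus have $2s\rho<\eps$ and
$|\cB|=(1-\rho)\binom nq-1\ge\frac12\binom nq$. Choose $b\in\cB$ uniformly at
random, independently of the outcome of $P$. The probability that $b$ is
disjoint from at least one of the $s-1$ candidates is at most
$2(s-1)\rho<\eps$. Hence the same bound holds for some fixed $b$, and then (i)
holds for $G=G_b$.
\end{proof}

For a deterministic method, take $\eps<1$. Then $G$ drops from $s-1$ seats to
one, so at least one of the two new voters loses a seat by voting. For a
method that draws lots, a small $\eps$ gives the same conclusion for the
expected number of seats.

\section{Some conclusions}\label{Sconc}

Among regular methods, the choice between \phragmen{} and Thiele cannot be
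avoided by inventing a better method. A method that guarantees a
representative to any fixed minority share with a common candidate must give
up house monotonicity, as Thiele's optimization method does, or set
monotonicity, as \phragmen's does. Moreover, a paradox of the kind in
Example~\ref{Esquare} occurs for every method that shares properties (D1) and
(D2) with \phragmen's, whatever it does in ties.

Some questions are not settled here.
\begin{enumerate}
\item[(i)] We do not know whether there is a deterministic method that is
  house monotone and set monotone and satisfies justified representation. Such
  a method cannot be neutral, so Theorem~\ref{Tmain} does not apply. By
  Theorem~\ref{Tlot}, it would have to violate (D1) or (D2) for every
  $s\ge3$.
\item[(ii)] The unrepresented voters in our elections have candidates in
  common, but their ballots are not identical. We prove no impossibility for
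  the weaker criterion in \cite[Theorem~16.1(i)]{Janson}, which concerns
  voters using the same list.
\item[(iii)] In the examples by Mora and Oliver, the set that loses a seat is
  a party, whose candidates always appear together. Our sets $G$ are
  arbitrary, and we do not know whether the theorems hold when monotonicity is
  required only for parties.
\end{enumerate}
Finally, our elections have very many candidates. The results show what can be
guaranteed in all elections, and do not say how often the paradoxes occur in
practice.

\end{document}
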